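# A short convergence proof for robust principal component analysis with rank and cardinality regularization under matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis can be modeled by penalizing the nonzero columns of two matrix factors and the nonzero entries of an outlier matrix. Li, Bian and Toh proved that their adaptive joint alternating proximal gradient algorithm identifies a support in finitely many steps, accumulates only at strong stationary points, and converges at a polynomial rate for semialgebraic losses. We give a shorter proof of this theorem under the same assumptions. It rests on one inequality: a block below the relaxation threshold loses a fixed amount of norm at each iteration until it vanishes. What remains is a projected gradient method on a fixed convex set, for which a doubling argument gives convergence and the rate together. No abstract convergence theorem is used. We also give brief proofs of their other theorems, one of which needs an additional hypothesis for nonsmooth losses.

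**Keywords:** robust principal component analysis, matrix factorization, nonconvex relaxation, strong stationary point, support identification

## 1 Introduction

Robust principal component analysis (RPCA) separates a data matrix into a low-rank part $Z$ and a sparse part $S$. Given a loss $f\ge 0$, weights $\lambda,\beta\ge0$ and a closed box $\mathcal B^S\subseteq\mathbb R^{m\times n}$ containing $0$, Li, Bian and Toh [14] consider

$$\min_{\operatorname{rank}(Z)\le d,\ S\in\mathcal B^S}\ F_0(Z,S):=f(Z,S)+2\lambda\operatorname{rank}(Z)+\beta\|S\|_0. \tag{L}$$

Write $Z=XY^{\mathbb T}$ with $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$, and put $W:=(X,Y,S)$ and $h(W):=f(XY^{\mathbb T},S)$. The factorized model is

$$\min_{W\in\mathcal B}\ F(W):=h(W)+\lambda\big(\operatorname{nnzc}(X)+\operatorname{nnzc}(Y)\big)+\beta\|S\|_0. \tag{FB}$$

Here $\operatorname{nnzc}$ counts nonzero columns, and $W\in\mathcal B$ means that $S\in\mathcal B^S$ and all columns $X_i,Y_i$ have norm at most $\tau\in[0,+\infty]$. The case $\tau=+\infty$ is called (F).

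Let $\theta_1:\mathbb R_+\to\mathbb R_+$ fix $0$ and $1$ and map each of $(0,1)$ and $(1,+\infty)$ into itself. With $\theta:=\min\{\theta_1,1\}$ and $r,s>0$, the relaxation of (FB) is

$$\min_{W\in\mathcal B}\ h(W)+P(W),\quad P(W):=\lambda\sum_i\Big(\theta\big(\tfrac{\|X_i\|}r\big)+\theta\big(\tfrac{\|Y_i\|}r\big)\Big)+\beta\sum_{i,j}\theta\big(\tfrac{|S_{ij}|}s\big). \tag{FR}$$

For $\theta_1(t)=t$, proximal gradient methods that use only the currently active branch of $\theta$ were developed in [4] for sparse regression and in [13] for column-sparse factorization. The adaptive joint alternating proximal gradient (AJA-PG) algorithm of [14] extends them to (FR). Its convergence theorem [14, Theorem 5] combines the relaxation theory and the algorithmic theory of that paper, and we regard it as the main theorem.

The only earlier proof we know is the one in [14]. It transfers a descent analysis from a nonadaptive algorithm by means of [13, Proposition 9], and obtains nested supports by comparing two proximal operators. It then excludes small nonzero blocks by a contradiction between vanishing steps and a subdifferential inclusion. Stationarity comes from [14, Theorems 3 and 4]. Convergence and the rate come from the Kurdyka–Łojasiewicz property and two abstract results, [2, Theorem 2.9] and [1, Theorem 2].

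Several of our ingredients are known. Comparing the slope of the penalty with a Lipschitz constant of the loss is the basic idea of [4, 13, 14], and the reduction to a fixed support is also used in [14]. For convex problems, such a margin is used to bound identification times in [8, 15]. Proposition 3 is a form of the nonsmooth Łojasiewicz inequality [5], and our proof of it is the talweg argument of Kurdyka [11]; see also [6]. Deducing finite length from the decay of function values by the Cauchy–Schwarz inequality is familiar for geometric flows [7].

Our contributions are the following.

- (i) Prove the shrinking inequality (7) by a radial comparison. It yields finite identification before any convergence of objective values or steps is known. Descent is then needed only for the smooth function $h$ on a fixed convex set.
- (ii) Obtain convergence and its rate from a single doubling argument. Beyond elementary variational analysis, the whole proof uses only the Tarski–Seidenberg and Newton–Puiseux theorems.
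- (iii) Give brief proofs of [14, Theorems 1, 2 and 4] and of a corrected form of [14, Theorem 3]. These are not used for the main theorem.

Section 2 writes the problems in blockwise form. Section 3 proves the main theorem. Section 4 treats the other theorems, and Section 5 concludes.

**Notations:** The norm $\|\cdot\|$ is Euclidean or Frobenius, $t_+:=\max\{t,0\}$ and $[d]:=\{1,\dots,d\}$. The symbols $\partial$ and $N_{\mathcal C}$ denote the limiting subdifferential and normal cone [17], and $\partial^c$ denotes the Clarke subdifferential. We set $\mathbb I_X:=\{i:X_i\ne0\}$ if $\lambda>0$ and $\mathbb I_X:=[d]$ if $\lambda=0$. Likewise, $\mathbb J_S$ is the support of $S$ if $\beta>0$ and is $[m]\times[n]$ if $\beta=0$. The sets of global minimizers and strong stationary points of a problem are written $\mathcal G$ and $\mathcal S^s$, with the problem as a subscript.

## 2 Blockwise properties of problems (FB) and (FR)

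In this section, we restate the definitions of [14] so that $X$, $Y$ and $S$ can be treated together. In Sections 2 and 3, $f$ has a locally Lipschitz gradient, as in [14, Section 4].

A *block* $W_b$ is a column of $X$, a column of $Y$ or an entry of $S$. Its weight and threshold are $(\mu_b,\rho_b):=(\lambda,r)$ for a column and $(\mu_b,\rho_b):=(\beta,s)$ for an entry. We have $\mathcal B=\prod_b\mathcal B_b$, where each $\mathcal B_b$ is a ball or an interval containing $0$.

Call $b$ *small at $W$* if $\mu_b>0$ and $\|W_b\|<\rho_b$. Put $p_b(t):=\mu_b\theta_1(t/\rho_b)$ and

$$P_W(V):=\sum_{b\text{ small at }W}p_b(\|V_b\|)+\sum_{b\text{ not small at }W}\mu_b .$$

This is the penalty selected by the index vectors of [14]. Since $P(V)=\sum_b\min\{p_b(\|V_b\|),\mu_b\}$,

$$P\le P_W\quad\text{and}\quad P(W)=P_W(W). \tag{1}$$

Finally, let $\mathcal B(W):=\{V\in\mathcal B: V_b=0\text{ whenever }\mu_b>0\text{ and }W_b=0\}$.

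**Definition 1** ([14]). Let $W\in\mathcal B$ and $g=\nabla h(W)$.

- (i) $W$ is *consistent* if $\mathbb I_X=\mathbb I_Y$, and *isolated* if all its small blocks are zero.
- (ii) $W$ is a *stationary point* of (FB) if (2) holds, and of (FR) if (3) holds:

$$-g\in N_{\mathcal B(W)}(W), \tag{2}$$

$$-g\in\partial P_W(W)+N_{\mathcal B}(W). \tag{3}$$

- (iii) A stationary point is *strong* if it is consistent and isolated.

The following is [14, Assumption 3].

**Assumption 1.**

- (i) $\theta_1$ is locally Lipschitz and $\bar\eta:=\inf\{\eta\in\partial^c\theta_1(t):t\ge0\}>0$.
- (ii) If $\mu_b>0$, then $h$ is Lipschitz on $\mathcal B$ in block $b$ with a constant $L_b>0$ (called $L_X$, $L_Y$ or $L_S$), and $\rho_b<\min\{1,\tilde\eta\}\mu_b/L_b$, where $\tilde\eta\in(0,\bar\eta]$. Moreover, $r<\tau$ if $\lambda>0$.

We record two consequences for blocks with $\mu_b>0$. Since $\theta_1'\ge\bar\eta$ almost everywhere and $\mu_b\bar\eta/\rho_b>L_b$, there is $\gamma>0$, independent of $b$, such that

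$$p_b(t)-p_b(t')\ge(L_b+\gamma)(t-t')\quad\text{for }t\ge t'\ge0. \tag{4}$$

Since $\mathcal B_b$ is either $\{0\}$ or the closure of its interior, and $\nabla h$ is continuous,

$$\|\nabla_bh\|\le L_b\ \text{ on }\mathcal B,\quad\text{unless }\mathcal B_b=\{0\}. \tag{5}$$

**Proposition 1.** *Suppose (4) holds on $[0,\rho_b]$ whenever $\mu_b>0$. Let $W\in\mathcal B$ be isolated and let $g$ be arbitrary. Then (3) implies (2). The converse holds if $\|g_b\|\le L_b$ for every small $b$ with $\mathcal B_b\ne\{0\}$.*

*Proof.* Both inclusions split over the blocks [17, Proposition 10.5]. If $b$ is not small, both read $-g_b\in N_{\mathcal B_b}(W_b)$. If $b$ is small, then $W_b=0$ and (2) imposes nothing on $g_b$. Under the stated bound, (3) also holds in this block. Indeed, either $\mathcal B_b=\{0\}$ and its normal cone is the whole space, or $p_b(\|z\|)\ge L_b\|z\|\ge\langle-g_b,z\rangle$ for $\|z\|\le\rho_b$, so that $-g_b$ is a subgradient of $p_b(\|\cdot\|)$ at $0$. ∎

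## 3 Adaptive joint alternating proximal gradient algorithm

In this section, we prove the main theorem. Throughout, Assumption 1 holds and $\mathcal B$ is bounded. Let $\ell$ be a Lipschitz constant of $\nabla h$ on the compact convex set $\mathcal B$.

### 3.1 One-step estimates

We first recall the algorithm. Its two subroutines in [14] are instances of one procedure, which we call a half-step.

> **Algorithm 1 (AJA-PG algorithm [14]).**
>
> **Initialization:** Take $W^0\in\mathcal B$, $0<\underline\iota\le\overline\iota$, $0<c_{\min}\le c_{\max}$ and $\varrho>1$. Take positive sequences with $r_k=r$ for $k\ge K$ and $s_k=s$ for $k\ge\tilde K$. Let $P^k$ and $P^k_W$ denote $P$ and $P_W$ with thresholds $(r_k,s_k)$. Repeat the following for $k=0,1,\dots$
>
> **Step 1:** Put $\mathbb I_k:=\mathbb I_{X^k}\cap\mathbb I_{Y^k}$. Obtain $\underline W^k$ from $W^k$ by setting the columns of $X^k$ and $Y^k$ outside $\mathbb I_k$ to zero.
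>
> **Step 2:** Make a half-step in $(X,Y)$ from $\underline W^k$, giving $W^{k+1/2}=(X^{k+1},Y^{k+1},S^k)$.
>
> **Step 3:** Make a half-step in $S$ from $W^{k+1/2}$, giving $W^{k+1}$.
>
> **Half-step from $U$:** Choose $c\in[c_{\min},c_{\max}]$ and parameters $\iota_b\in[\underline\iota,\overline\iota]$, one common value for each updated matrix. Keeping the other variables fixed, compute
> $$V\in\operatorname*{argmin}_{V'\in\mathcal B}\Big\{P^k_U(V')+\langle\nabla h(U),V'-U\rangle+\sum_b\frac{\iota_b}2\|V'_b-U_b\|^2\Big\}.$$
> Accept $V$ if $(h+P^k)(V)\le(h+P^k)(U)-\frac c2\|V-U\|^2$. Otherwise multiply all $\iota_b$ by $\varrho$ and recompute $V$.

Part (i) of the next result is the usual backtracking bound. Part (ii) is the key estimate.

**Proposition 2.** *Algorithm 1 has the following properties.*

- *(i) It is well defined, and all accepted parameters $\iota_b$ are bounded by a constant $\Lambda$.*
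- *(ii) Suppose a half-step from $U$ to $V$ updates a block $b$ whose threshold has its final value $\rho_b$. If $b$ is small at $U$, then $\|V_b\|\le(\|U_b\|-\gamma/\Lambda)_+$.*

*Proof.* (i) Each subproblem minimizes a continuous function on a compact set. Let $\iota$ be its smallest parameter. Comparing $V$ with $U$ and using (1) gives

$$P^k(V)+\langle\nabla h(U),V-U\rangle+\frac\iota2\|V-U\|^2\le P^k(U). \tag{6}$$

Also $h(V)\le h(U)+\langle\nabla h(U),V-U\rangle+\frac\ell2\|V-U\|^2$. Hence $V$ is accepted once $\iota\ge\ell+c_{\max}$, and we may take $\Lambda:=\overline\iota\max\{1,\varrho(\ell+c_{\max})/\underline\iota\}$.

(ii) We may assume $V_b\neq0$, so that $g_b:=\nabla_bh(U)$ has norm at most $L_b$ by (5). By separability, $V_b$ minimizes

$$\omega(z):=p_b(\|z\|)+\langle g_b,z\rangle+\frac{\iota_b}2\|z-U_b\|^2$$

over $\mathcal B_b$. Let $\xi:=V_b/\|V_b\|$. For $0<t\le\|V_b\|$, the point $V_b-t\xi$ lies in $\mathcal B_b$, and (4) gives

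$$\begin{aligned}0\le\frac{\omega(V_b-t\xi)-\omega(V_b)}t&\le-(L_b+\gamma)+L_b-\iota_b\langle V_b-U_b,\xi\rangle+\frac{\iota_bt}2\\&\le-\gamma+\iota_b\big(\|U_b\|-\|V_b\|\big)+\frac{\iota_bt}2.\end{aligned}$$

Letting $t\downarrow0$ and using $\iota_b\le\Lambda$, we obtain

$$\|V_b\|\le\big(\|U_b\|-\gamma/\Lambda\big)_+, \tag{7}$$

as claimed. ∎

### 3.2 Convergence analysis

For a nonempty compact convex set $\mathcal C$, define

$$\sigma(W):=\operatorname{dist}\big(-\nabla h(W),N_{\mathcal C}(W)\big),\qquad W\in\mathcal C.$$

This function is lower semicontinuous, because $\nabla h$ is continuous and $N_{\mathcal C}$ has a closed graph.

The next inequality is needed only for the last part of the theorem. We derive it from two classical facts; see [3].

- *Tarski–Seidenberg:* a set or map defined from semialgebraic data by a first-order formula is semialgebraic.
- *Newton–Puiseux:* a bounded semialgebraic function on $(0,\varepsilon)$ equals, for small $t>0$, a convergent power series in $t^{1/N}$ for some integer $N\ge1$.

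**Proposition 3.** *Let $h$ and $\mathcal C$ be semialgebraic and let $h^*\in h(\mathcal C)$. There are $\alpha\in(1/2,1)$ and $\kappa,\varepsilon>0$ such that*

$$(h(W)-h^*)^\alpha\le\kappa\,\sigma(W)\quad\text{for all }W\in\mathcal C\text{ with }0\le h(W)-h^*<\varepsilon.$$

*Proof.* There is nothing to prove at points with $h(W)=h^*$, so we may assume $h^*<\max_{\mathcal C}h$. For small $t>0$, the level set $\{W\in\mathcal C:h(W)=h^*+t\}$ is then nonempty and compact. Let $\Gamma(t)$ be the lexicographically least minimizer of $\sigma$ on it.

The curve $\Gamma$ is bounded and semialgebraic, so near $0$ it is a convergent series in $t^{1/N}$. Passing to a multiple of $N$, assume $N\ge3$. Then $\|\Gamma'(t)\|\le\kappa t^{-\alpha}$ for small $t$, with $\alpha:=1-1/N$ and some $\kappa>0$.

If $\nu\in N_{\mathcal C}(\Gamma(t))$, the function $\langle\nu,\Gamma(\cdot)\rangle$ is maximal at $t$, so $\langle\nu,\Gamma'(t)\rangle=0$. Take the $\nu$ nearest to $-\nabla h(\Gamma(t))$. Differentiating $h(\Gamma(t))=h^*+t$ gives

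$$1=\langle\nabla h(\Gamma(t))+\nu,\Gamma'(t)\rangle\le\kappa t^{-\alpha}\sigma(\Gamma(t)).$$

The minimality of $\sigma(\Gamma(t))$ on its level set completes the proof. ∎

We now prove the main theorem. In [14], part (iii) is stated from some index $\check K\ge\hat K$ onward; with our choice of $\hat K$, one can take $\check K=\hat K$.

**Theorem 1** ([14, Theorem 5]). *Suppose Assumption 1 holds and $\mathcal B$ is bounded. Every sequence $W^k=(X^k,Y^k,S^k)$ produced by Algorithm 1 satisfies the following.*

- *(i) $\mathbb I_{X^{k+1}}\subseteq\mathbb I_k\subseteq\mathbb I_{X^k}$ and $\mathbb I_{Y^{k+1}}\subseteq\mathbb I_k\subseteq\mathbb I_{Y^k}$ for $k\ge0$, and $\mathbb J_{S^{k+1}}\subseteq\mathbb J_{S^k}$ for $k\ge\tilde K$.*
- *(ii) There are $\hat K\ge\max\{K,\tilde K\}$ and sets $\hat{\mathbb I},\hat{\mathbb J}$ such that $\mathbb I_{X^k}=\mathbb I_{Y^k}=\hat{\mathbb I}$, $\mathbb J_{S^k}=\hat{\mathbb J}$ and $\underline W^k=W^k$ for $k\ge\hat K$.*
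- *(iii) $W^k$ is consistent and isolated for $k\ge\hat K$.*
- *(iv) $F(W^k)$ converges.*
- *(v) Every accumulation point is a strong stationary point of both (FB) and (FR).*
- *(vi) If $h$ is semialgebraic, then $W^k$ converges to a point $W^*$, and there are $\alpha\in(1/2,1)$ and $c>0$ with*

$$\|W^k-W^*\|\le c\,k^{-\frac{1-\alpha}{2\alpha-1}}\quad\text{for all }k\ge1.$$

*Proof.* (i) Let $i\notin\mathbb I_k$, which forces $\lambda>0$. Both $i$-th columns of $\underline W^k$ vanish. Hence so do the partial gradients $\nabla_{X_i}h=(\nabla_Zf)Y_i$ and $\nabla_{Y_i}h=(\nabla_Zf)^{\mathbb T}X_i$ at that point. Each of the two new columns therefore minimizes $\lambda\theta_1(\|z\|/r_k)+\frac{\iota_b}2\|z\|^2$ and is zero. If $\beta>0$ and $k\ge\tilde K$, a zero entry of $S^k$ stays zero by (7). The other inclusions hold by definition.

(ii) The finite sets $\mathbb I_k$ and $\mathbb J_{S^k}$ are eventually nonincreasing, hence eventually constant. Both $\mathbb I_{X^{k+1}}$ and $\mathbb I_{Y^{k+1}}$ lie between $\mathbb I_{k+1}$ and $\mathbb I_k$, and the assertion follows.

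(iii) Consistency is part of (ii). Suppose a block is small at $W^k$ with $k\ge\hat K$. By (7), it stays small and is zero after at most $\lceil\rho_b\Lambda/\gamma\rceil$ further iterations. The supports no longer change, so it was already zero.

(iv) By (ii) and (iii), all points $W^k$ and $W^{k+1/2}$ with $k\ge\hat K$ lie in $\mathcal C:=\mathcal B(W^{\hat K})$ and have the same small blocks, which are zero. Thus $P$ and $F-h$ take one and the same value at all these points. Put $\delta_k:=\|W^{k+1}-W^k\|$. The two acceptance tests add up to

$$\frac{c_{\min}}2\,\delta_k^2\le h(W^k)-h(W^{k+1}),\qquad k\ge\hat K. \tag{8}$$

Since $\mathcal C$ is compact, $h(W^k)$ decreases to some $h^*\in h(\mathcal C)$. Hence $F(W^k)$ converges and $\delta_k\to0$.

(v) For $k\ge\hat K$, let $g^k:=\big(\nabla_{(X,Y)}h(W^k),\nabla_Sh(W^{k+1/2})\big)$. Using the accepted parameters, put $\nu_b:=-g_b^k-\iota_b(W_b^{k+1}-W_b^k)$. If $b$ is not small, its subproblem is a convex quadratic problem with optimality condition $\nu_b\in N_{\mathcal B_b}(W_b^{k+1})$. If $b$ is small, the corresponding factor of $\mathcal C$ is $\{0\}$. Therefore $\nu\in N_{\mathcal C}(W^{k+1})$, and

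$$\sigma(W^{k+1})\le\|\nabla h(W^{k+1})-g^k\|+\Lambda\delta_k\le(2\ell+\Lambda)\,\delta_k. \tag{9}$$

Let $W^*$ be an accumulation point. By (9) and lower semicontinuity, $\sigma(W^*)=0$. Each block with $\mu_b>0$ is either zero for all $k\ge\hat K$ or has norm at least $\rho_b$ for all $k\ge\hat K$. Hence $W^*$ is consistent and isolated, and $\mathcal B(W^*)=\mathcal C$. The equality $\sigma(W^*)=0$ is now exactly (2), and (3) follows from Proposition 1 and (5).

(vi) The set $\mathcal C$ is a product of balls, intervals and points, so it is semialgebraic. Put $e_k:=h(W^k)-h^*$. By Proposition 3, (8) and (9), there are $\alpha\in(1/2,1)$, $M>0$ and $k_0>\hat K$ such that

$$\max\{e_{j+1}^{2\alpha},\ \delta_j^2\}\le M(e_j-e_{j+1}),\qquad j\ge k_0.$$

For $k\ge k_0$, sum over $k\le j<2k$. The monotonicity of $e_j\ge 0$ and the Cauchy–Schwarz inequality give, respectively,

$$k\,e_{2k}^{2\alpha}\le Me_k\qquad\text{and}\qquad\sum_{j=k}^{2k-1}\delta_j\le\sqrt{Mke_k}. \tag{10}$$

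Let $q:=1/(2\alpha-1)>1$, so that $2\alpha q=q+1$. Choose $A\ge k_0^qe_{k_0}$ with $A^{2\alpha-1}\ge2^{q+1}M$. If $e_k\le Ak^{-q}$, the first inequality in (10) gives

$$e_{2k}^{2\alpha}\le MAk^{-q-1}\le\big(A(2k)^{-q}\big)^{2\alpha}.$$

By induction, $e_{k_i}\le Ak_i^{-q}$ for all $k_i:=2^ik_0$. Set $\zeta:=\frac{q-1}2=\frac{1-\alpha}{2\alpha-1}>0$. The second inequality in (10) yields

$$\sum_{j\ge k_i}\delta_j\le\sqrt{MA}\sum_{l\ge i}k_l^{-\zeta}=\frac{\sqrt{MA}}{1-2^{-\zeta}}\,k_i^{-\zeta}.$$

Thus $W^k$ converges to some $W^*$. For $k_i\le k<2k_i$, the left side bounds $\|W^k-W^*\|$, and $k_i^{-\zeta}\le2^\zeta k^{-\zeta}$. This proves the rate for $k\ge k_0$. Enlarging the constant covers $1\le k<k_0$. ∎

## 4 Equivalences and the general factorization case

In this section, we treat the other four theorems of [14]. The set $\mathcal B$ may now be unbounded.

### 4.1 Equivalences of problems (L), (F), (FB) and (FR)

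Here $f$ is only locally Lipschitz. As in [14], stationarity in Definition 1 now means that (2) or (3) holds for some

$$g=(H_ZY,\ H_Z^{\mathbb T}X,\ H_S)\quad\text{with }(H_Z,H_S)\in\partial f(XY^{\mathbb T},S). \tag{11}$$

Every element of $\partial h(W)$ has this form, by the chain rule [17, Theorem 10.6].

A feasible pair $(Z,S)$ is *stationary for* (L) if there is $(H_Z,H_S)\in\partial f(Z,S)$ such that $H_S$ satisfies the $S$-part of (2) and $-H_Z\in N_{\mathcal M}(Z)$. The set $\mathcal M$ consists of the matrices with the same rank as $Z$ if $\lambda>0$, and of those with rank at most $d$ if $\lambda=0$. Related correspondences for rank constraints are studied in [9, 12].

**Theorem 2** ([14, Theorem 1]). *Let $\pi(X,Y,S):=(XY^{\mathbb T},S)$.*

- *(i) Every local minimizer (stationary point) of (L) is the image under $\pi$ of a local minimizer (stationary point) of (F).*
- *(ii) If $\lambda>0$, then $\pi$ maps the stationary points of (F) onto those of (L).*

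*Proof.* The matrices with the rank of $Z$ form a manifold whose tangent space at $Z$ consists of all $AZ+ZB$ with $A,B$ square. Its normal space is thus $\mathcal N_Z:=\{H:HZ^{\mathbb T}=0,\ H^{\mathbb T}Z=0\}$. The matrices of rank at most $d$ contain this manifold, so their regular normals at $Z$ lie in $\mathcal N_Z$. So do their limiting normals, since the two equations pass to limits.

(i) Take a rank factorization $Z=XY^{\mathbb T}$, padded with zero columns. We have $F\ge F_0\circ\pi$, with equality at $(X,Y,S)$, so local minimality lifts. The column spaces of $X$ and $Y$ are those of $Z$ and $Z^{\mathbb T}$. Hence $H_Z\in\mathcal N_Z$ gives $H_ZY=0$ and $H_Z^{\mathbb T}X=0$, and stationarity lifts.

(ii) For (F), condition (2) gives $H_ZY_i=0$ whenever $X_i\ne0$. Thus $H_ZZ^{\mathbb T}=\sum_i(H_ZY_i)X_i^{\mathbb T}=0$, and symmetrically $H_Z^{\mathbb T}Z=0$. So $-H_Z\in\mathcal N_Z=N_{\mathcal M}(Z)$. Surjectivity follows from (i). ∎

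The hypothesis of the next theorem is [14, Assumption 2].

**Theorem 3** (cf. [14, Theorems 2 and 3]). *Let $\theta_1$ be locally Lipschitz with Clarke subgradients at least $\eta>0$ on $(0,1)$. Whenever $\mu_b>0$, let $h$ be $L_b$-Lipschitz on $\mathcal B$ in block $b$, with $\rho_b<\eta\mu_b/L_b$. Let $r<\tau$ if $\lambda>0$.*

- *(i) Problems (FB) and (FR) have the same optimal value, and $\mathcal G_{\rm(FB)}=\mathcal G_{\rm(FR)}\subseteq\mathcal S^s_{\rm(FR)}\subseteq\mathcal S^s_{\rm(FB)}$.*
- *(ii) The last inclusion is an equality if $\beta=0$, or if $f$ is continuously differentiable, or if $|(H_S)_{ij}|\le L_S$ for all subgradients in (11) with $W\in\mathcal B$.*

*Proof.* (i) Inequality (4) holds on $[0,\rho_b]$ for some $\gamma>0$. Given $W\in\mathcal B$, set its small blocks to zero one at a time, obtaining $\tilde W\in\mathcal B$. Then

$$F(\tilde W)=(h+P)(\tilde W)\le(h+P)(W)-\gamma\sum_{b\text{ small at }W}\|W_b\|.$$

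Together with $h+P\le F$, this shows that the optimal values agree and that minimizers of $F$ minimize $h+P$. A minimizer $W$ of $h+P$ must equal $\tilde W$, so it is isolated and minimizes $F$. It is consistent, since deleting an unmatched nonzero column would lower $F$ by $\lambda$. By (1), it minimizes $h+P_W$ on $\mathcal B$, so Fermat's rule and the sum rule for locally Lipschitz functions [17, 10.1 and 10.10] give (3). The last inclusion follows from Proposition 1.

(ii) At a consistent isolated point, the partner of each small column is zero, so $g_b=0$ for these columns. For the small entries of $S$, each of the three conditions gives the bound required in Proposition 1, using (5) in the smooth case. ∎

**Remark 1.** In [14, Theorem 3], the equality in (ii) is stated with no extra condition, and in that form it can fail. Take $m=n=d=1$, $\lambda=\beta=\tau=1$, $\mathcal B^S=[-1,1]$, $\theta_1(t)=t$, $r=s=1/2$ and

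$$f(Z,S)=|Z|+\min\{(3S-Z+1)_+,\ (Z-1)_+\}.$$

On $\mathcal B$ we have $h=|XY|$, so the hypothesis holds with all $L_b=1$. The subdifferential of a minimum lies in the union of the two subdifferentials, whence

$$\partial f(1,0)\subseteq\{(1-t,3t):0\le t\le1\}\cup\{(1+t,0):0\le t\le1\}.$$

Moreover $(0,3)\in\partial f(1,0)$, because it is the gradient on the region $0<3S-Z+1<Z-1$. Thus $(1,1,0)\in\mathcal S^s_{\rm(FB)}$. At this point (3) requires $H_Z\le0$ and $|H_S|\le2$, which no subgradient satisfies. This does not affect Theorem 1, where $f$ is smooth.

### 4.2 General factorization case

Let $f$ be real valued with a locally Lipschitz gradient, and consider

$$\min_W\ G(W):=h(W)+R(W),\qquad R(W):=\lambda\big(u(X)+v(Y)\big)+\beta w(S). \tag{GF}$$

Here $u,v,w$ are proper lower semicontinuous functions with affine minorants, and $\inf G>-\infty$. The JA-PG algorithm of [14] is Algorithm 1 with $\underline W^k:=W^k$, with no constraint $\mathcal B$, with $W^0\in\operatorname{dom}R$, and with $R$ in place of both $P^k$ and $P^k_U$. The local bound on the parameters below is in the spirit of [10, 16].

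**Theorem 4** ([14, Theorem 4]). *The JA-PG algorithm is well defined, and $0\in\partial G(W^*)$ at every accumulation point $W^*$ of its iterates.*

*Proof.* The subproblems are lower semicontinuous and coercive, hence solvable. Let $U$ range over a bounded subset of $\{G\le G(W^0)\}$, on which $R$ is bounded above. Inequality (6) for $R$ and an affine minorant of $R$ give $\frac\iota2\|V-U\|^2\le a(1+\|V-U\|)$, with $a$ independent of $U$ and $\iota$. Thus $\|V-U\|\le1$ once $\iota>4a$. Since $\nabla h$ is Lipschitz on bounded sets, the proof of Proposition 2(i) shows that backtracking stops, with parameters bounded uniformly in such $U$.

The acceptance tests and $\inf G>-\infty$ give $W^{k+1}-W^k\to0$. Along a subsequence tending to $W^*$, the parameters of both half-steps are therefore at most some $\Lambda$. With $g^k$ as in the proof of Theorem 1(v), minimality in the two subproblems gives, for every $V$,

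$$R(W^{k+1})+\langle g^k,W^{k+1}-V\rangle\le R(V)+\frac\Lambda2\|V-W^k\|^2.$$

Passing to the limit and using lower semicontinuity, we get

$$R(V)\ge R(W^*)-\langle\nabla h(W^*),V-W^*\rangle-\frac\Lambda2\|V-W^*\|^2.$$

Hence $-\nabla h(W^*)$ is a regular subgradient of $R$ at $W^*$, and $0\in\partial G(W^*)$. ∎

## 5 Conclusions

We proved all six parts of the AJA-PG convergence theorem of Li, Bian and Toh under its original assumptions. The shrinking inequality (7) shows that the nonconvex penalty is eventually constant along the iterates. The remaining assertions follow from the two projected gradient estimates (8) and (9), with a doubling argument in place of the abstract convergence and rate theorems. The blockwise formulation also gives brief proofs of their other theorems, and shows where the equivalence of strong stationary points needs an extra hypothesis for nonsmooth losses.
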